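# Normal Curvature of Products with Spheres via Fisher Information Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every closed manifold can be immersed in a Euclidean unit ball with normal curvature below $\sqrt3$, and tori show that this constant cannot be lowered. We ask whether the obstruction survives multiplication by a sphere, and find that it does not. For every closed manifold $Y$ and all large $m$, the product $Y\times S^m$ embeds in a unit sphere with squared normal curvature below $2.99$. The proof expresses curvature through the variance of a Fisher information estimator, and uses the sphere as a nuisance parameter whose score is a control variate. It follows that Gromov's minimal curvature invariant can decrease under products, and that product metrics on $T^k\times S^m$ are not optimal in general. We also show that positive scalar curvature on all $j$-planes gives no bound on macroscopic dimension in terms of $j$, once $j\ge598$.

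## 1 Settings

Let $X$ be a closed connected smooth manifold and $F\colon X\to\mathbb R^N$ an immersion. Take a curve through $x\in X$ with velocity $v\neq0$, and write $F'$ and $F''$ for the derivatives of $F$ along it. The *normal curvature* in the direction $v$ is

$$
\kappa_F(v)\doteq\min_{u\in T_xX}\frac{|F''+\mathrm dF(u)|}{|F'|^2}. \tag{1}
$$

The minimum removes the tangential part of $F''$, so the value does not depend on the curve. Gromov's invariant $\mathcal C(X)$ is the infimum of $\sup_v\kappa_F(v)$ over all $N$ and all immersions into the closed unit ball of $\mathbb R^N$. The basic question is what a bound on $\mathcal C(X)$ says about the topology of $X$ (Gromov, 2025, Section 1).

The constant $\sqrt3$ is critical. By Gromov (2022a,b) and Petrunin (2024a),

$$
\mathcal C(X)^2<3\ \text{ for every }X;\qquad\text{and}\qquad \mathcal C(T^k)^2=\frac{3k}{k+2}. \tag{2}
$$

Thus any fixed bound below $\sqrt3$ excludes all tori of large dimension. This paper asks whether it also excludes them as *factors*.

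The first test case is $T^k\times S^m$. If the induced metric is the product of a flat torus and a round sphere, there is a totally geodesic $T^{k+1}$. By Eq. (2), the maximal squared curvature is then at least $3(k+1)/(k+3)$. This suggests the formula

$$
\mathcal C(T^k\times S^m)^2\overset{?}{=}\frac{3(k+1)}{k+3}. \tag{3}
$$

It holds for $k=0$ and for $m=1$. Chodosh and Li (2026) proved it for $k=1$. For $k=2$ they attained the value $9/5$ for every $m$, and left open whether other immersions can do better.

We consider the much weaker statement that the obstruction survives at least asymptotically. In terms of the *stable critical curvature*, the problem is to decide whether

$$
c_\ast\doteq\sup_{Y}\ \inf_{m\ge1}\ \mathcal C(Y\times S^m)\overset{?}{=}\sqrt3, \tag{4}
$$

where $Y$ ranges over closed connected manifolds of all dimensions.

We prove that $c_\ast^2\le2.99$ (Theorem 4.3). Hence Eq. (4) is false, and so is Eq. (3) as a general formula. The immersions are explicit. They come from the description by Soen and Sun (2024) of the variances of Fisher information estimators as pulled-back moments, which turns the lowering of curvature into a problem of variance reduction. We do not determine $c_\ast$, and we do not decide the case $k=2$ of Eq. (3).

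## 2 Related Work

Gromov (2022a,b) obtained the upper bounds in Eq. (2) from subtori of Clifford tori built on spherical designs. Petrunin (2024a) proved the matching lower bound by an averaged Gauss formula and the absence of positive scalar curvature on tori. Sharp results at smaller curvature concern projective planes (Petrunin, 2024b), $S^1\times S^m$ (Chodosh and Li, 2026), and three-manifolds (Chow and Wan, 2026).

The closest construction to ours is that of Chodosh and Li (2026, Section 3), who optimize over sums of tensor products of Veronese maps. We also take a tensor product with a round sphere. Their maps always induce product metrics, so they cannot go below the right side of Eq. (3). In our maps the metric of the first factor is sheared by an amount that depends on the point of the sphere. To our knowledge, no bound on $c_\ast$ better than Gromov's $\sqrt3$ was known.

In statistics, curvature has been expressed as a residual variance after regression on the score since Efron (1975); see also Amari (2016). Soen and Sun (2021, 2024) computed the variances of the gradient and Hessian estimators of the Fisher information. The later paper works one parameter direction at a time. It separates the derivatives of the parameter map from the moments of the output, and compares the resulting first-order and second-order costs. We use this separation to design an immersion. Those papers do not consider normal curvature.

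Positivity of scalar curvature on $j$-planes is Labbi's positive $p$-curvature, with $p=\dim X-j$ (Labbi, 1997). It enters the theory of immersions through the Gauss formula (Gromov, 2022a). A different intermediate condition is obstructed on products with tori in dimensions up to seven (Brendle et al., 2024), and Xu (2023) showed that this obstruction can fail in higher dimensions. Section 6 is similar in spirit to the latter result.

## 3 Normal Curvature as an Estimation Variance

Throughout, $\xi$ is a centered random vector in $\mathbb R^d$ with finitely many values. The complex functions of $\xi$ form a finite-dimensional Euclidean space $\mathcal H$, with inner product $\operatorname{Re}\mathbb E[f\bar g]$. Matrices carry the Frobenius inner product and norm. Primes denote derivatives along a curve.

Consider an exponential family with natural parameter $h(x)$, whose centered sufficient statistic at the point $x$ is distributed as $\xi$. The Fisher information along the curve can be estimated by the squared score, or by the negative second derivative of the log-likelihood. For one sample, the information and the two variances are (Soen and Sun, 2024, Lemma 3.1)

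$$
\mathcal I=\mathbb E(\xi^\top h')^2;\qquad \mathcal V_1=\mathbb E(\xi^\top h')^4-\mathcal I^2;\qquad \mathcal V_2=\mathbb E(\xi^\top h'')^2 .
$$

The same three quantities describe a map into the unit sphere of $\mathcal H$.

**Lemma 3.1.** *Let $h\colon X\to\mathbb R^d$ be smooth and $F=\exp(\mathrm i\,\xi^\top h)$. Then*

$$
|F'|^2=\mathcal I;\qquad\text{and}\qquad |F''|^2=\mathcal I^2+\mathcal V_1+\mathcal V_2 .
$$

If $\xi$ has standard Gaussian moments, then $\mathcal V_1=2\mathcal I^2$ in every direction (Soen and Sun, 2024, Proposition 5.1). Replacing an immersion $h$ by $Rh$ divides $\mathcal V_2/\mathcal I^2$ by $R^2$. This gives squared curvature at most $3+O(R^{-2})$, and is a statistical reading of Gromov's construction.

The minimum in Eq. (1) offers a further saving, since we may subtract any tangent vector. To create useful tangent vectors, we let the law of $\xi$ depend on a nuisance parameter. Let $V$ be a Euclidean space with unit sphere $S(V)$. For $A\in S(V)$, let $a=a_A(\xi)$ be real, smooth in $A$, and normalized by $\mathbb E a^2=1$. Define

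$$
F(\theta,A)\doteq a_A\exp(\mathrm i\,\xi^\top\theta)\otimes A\ \in\ \mathcal H\otimes_{\mathbb R}V . \tag{5}
$$

Then $|F|=1$. We differentiate along a straight line with velocity $\vartheta$ in the first variable, and a great circle with velocity $B$ in the second. The estimator is $\omega^2$, where $\omega\doteq\xi^\top\vartheta$. Its moments are now taken under the density $a^2$:

$$
\mathcal I\doteq\mathbb E[a^2\omega^2];\qquad \mathcal V_1\doteq\mathbb E[a^2\omega^4]-\mathcal I^2 .
$$

We also write $\mathcal J\doteq\mathbb E[a'^2]$ and $\mu\doteq|B|^2$.

**Lemma 3.2.** *The map in Eq. (5) satisfies $|F'|^2=\mathcal I+\mathcal J+\mu$ and*

$$
\begin{aligned}
|F''|^2-3|F'|^4={}&(\mathcal V_1-2\mathcal I^2)-2\mu^2-2\,\mathbb E[\omega^2aa'']\\
&+4\,\mathbb E[\omega^2a'^2]+\mathbb E[a''^2]-6\mathcal I\mathcal J-3\mathcal J^2 .
\end{aligned}\tag{6}
$$

*For every $U\in V$ orthogonal to $A$,*

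$$
\langle F'',\mathrm dF(U)\rangle=\mathbb E[(a''-\omega^2a)\,\partial_Ua];\qquad |\mathrm dF(U)|^2=\mathbb E[(\partial_Ua)^2]+|U|^2 . \tag{7}
$$

When $B=0$, the inner product in Eq. (7) is $-\tfrac12$ times the covariance of $\omega^2$ with the nuisance score $\partial_U\log a^2$. Adding $\mathrm dF(U)$ to $F''$ therefore uses this score as a control variate, with a ridge penalty $|U|^2$.

There is a trade-off. The first derivative of $A\mapsto a_A$ supplies the control variate. The second derivative enters Eq. (6) through $\mathbb E[\omega^2aa'']$, which can raise the curvature in mixed directions. The saving has to exceed this cost at every point and in every direction, by a margin independent of the dimension.

## 4 Variance Reduction by a Sphere

Fix $k\ge1$ and $m\ge1$ with $m+1\ge k(k+1)/2$. Let $V$ consist of the block-diagonal matrices with one arbitrary symmetric $k\times k$ block, followed by $m+1-k(k+1)/2$ blocks of size one. Then $S(V)=S^m$. Let $d$ be the size of these matrices, and regard $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^d$. Note that $\vartheta\vartheta^\top\in V$ for every $\vartheta\in\mathbb R^k$.

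Let the coordinates of $\xi$ be independent, each following the five-point Gauss–Hermite rule for the standard normal law. All moments of $\xi$ up to degree nine are then standard Gaussian. The estimator $\omega^2$ is quadratic in $\xi$, so we choose an amplitude whose derivatives are quadratic too:

$$
a_A(\xi)\doteq\sqrt{\frac{98}{99}}\left(1+\frac{\xi^\top A\xi-\operatorname{tr}A}{14}\right). \tag{8}
$$

The number $14$ is a convenient choice and is not optimized. Every term of Lemma 3.2 now has a closed form in which neither $k$ nor $m$ appears.

**Proposition 4.1.** *The amplitude in Eq. (8) satisfies $\mathbb Ea^2=1$. For a unit vector $\vartheta\in\mathbb R^k$, put*

$$
s\doteq\vartheta^\top A\vartheta;\qquad r\doteq|A\vartheta|^2;\qquad z\doteq28s+4r;\qquad U_0\doteq\tfrac{7}{50}\,(\vartheta\vartheta^\top-sA).
$$

*Then $U_0$ is tangent to $S(V)$ at $A$, and*

$$
|F'|^2=1+\frac{z+100\mu}{99}; \tag{9}
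$$

$$
99\left(|F''|^2-3|F'|^4\right)=12s^2-\frac{z^2}{33}-\Big(197+\frac1{33}\Big)\mu^2+\Big(\frac{31z}{33}+4r\Big)\mu+16|B\vartheta|^2; \tag{10}
$$

$$
99\left(|F''+\mathrm dF(U_0)|^2-|F''|^2\right)=-1.96\,(1-s^2)-1.12\,s(1-r). \tag{11}
$$

Three savings cover complementary regimes. When $s$ is small, the control variate in Eq. (11) is effective. When $|s|$ is near one, the control variate disappears, but the fourth cumulant $\mathcal V_1-2\mathcal I^2=(12s^2-z^2/33)/99$ is negative. When $\mu$ is large, the term in $\mu^2$ coming from the round factor dominates. Together they give a uniform bound.

**Theorem 4.2.** *The map $F$ given by Eqs. (5) and (8) is an immersion of $\mathbb R^k\times S^m$. For every tangent vector $(\vartheta,B)$, there is a vector $U$ tangent to the sphere factor such that*

$$
|F''+\mathrm dF(U)|^2\le\Big(3-\frac1{99}\Big)|F'|^4 .
$$

Because $U$ is tangent to the sphere, it remains available when $\mathbb R^k$ is replaced by any immersed submanifold. The second derivative of that immersion plays the role of $\mathcal V_2$ in Lemma 3.1, and rescaling makes it negligible. This gives our main result.

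**Theorem 4.3.** *Let $Y$ be a closed manifold that immerses in $\mathbb R^k$, and let $m\ge\max\{1,\,k(k+1)/2-1\}$. Then $Y\times S^m$ has a smooth embedding in a Euclidean unit sphere whose squared normal curvature is everywhere less than $2.99$. In particular,*

$$
\mathcal C(Y\times S^m)^2<2.99 .
$$

By Whitney's theorem, any $m\ge n(2n+1)-1$ suffices when $\dim Y=n\geq1$. In the other direction, $\mathcal C(S^1\times S^m)^2=3/2$ for all $m\ge1$, by Eq. (2) and Chodosh and Li (2026, Theorem 1). Hence

$$
\frac32\le c_\ast^2\le2.99 .
$$

**Remark 4.4.** It would not suffice to let $a_A^2$ describe centered Gaussian laws with covariance $\Sigma(A)$. At a minimum of $A\mapsto\vartheta^\top\Sigma(A)\vartheta$, the estimator $\omega^2$ is uncorrelated with every nuisance score. Since $\mathcal V_1=2\mathcal I^2$, the squared curvature there is exactly $3$. Compactness of the sphere forces such points to exist. In Eq. (8) this is repaired by the negative fourth cumulant.

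## 5 Case Studies

We now apply Theorem 4.3 to two choices of $Y$.

**Tori: Product Metrics Are Not Optimal.** The torus $T^k$ embeds in $\mathbb R^{k+1}$. Moreover, $3j/(j+2)\ge2.99$ exactly when $j\ge598$. Comparing Theorem 4.3 with Eq. (2) gives the following.

**Corollary 5.1.** *Let $m\ge(k+1)(k+2)/2-1$. If $k\ge597$, then Eq. (3) fails. If $k\ge598$, then*

$$
\mathcal C(T^k\times S^m)<\mathcal C(T^k).
$$

Each slice $T^k\times\{A\}$ still obeys Petrunin's bound. Part of its second fundamental form points along $S^m$, and that part does not count towards the curvature of the product. Table 1 summarizes the status of Eq. (3).

*Table 1: Squared minimal curvature of $T^k\times S^m$.*

| Setting | $\mathcal C(T^k\times S^m)^2$ | Eq. (3) | Source |
|---|---|---|---|
| $m=1$ | $3(k+1)/(k+3)$ | true | Gromov (2022a); Petrunin (2024a) |
| $k=1$ | $3/2$ | true | Chodosh and Li (2026) |
| $k=2$, $m\ge2$ | $\le9/5$ | open | Chodosh and Li (2026) |
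| $k\ge597$, $m$ as above | $<2.99$ | false | Corollary 5.1 |

**Polyhedra: Arbitrary Retracts.** A finite connected polyhedron is a retract of a compact smooth neighborhood $W$ in some Euclidean space. The double $Y$ of $W$ is a closed manifold that retracts onto $W$, and $Y\times S^m$ retracts onto $Y$.

**Corollary 5.2.** *Every finite connected polyhedron is a retract of a closed manifold $X$ with $\mathcal C(X)^2<2.99$.*

Consider any homotopy invariant that is unbounded on finite connected polyhedra and does not increase on passing to a retract. By Corollary 5.2, it remains unbounded under the condition $\mathcal C(X)^2<2.99$.

## 6 Relationship with Intermediate Scalar Curvature

For a tangent $j$-plane $P$ with orthonormal basis $e_1,\dots,e_j$, let

$$
\mathrm{Sc}_j(P)\doteq\sum_{p\ne q}K(e_p,e_q),
$$

where $K$ is sectional curvature. On an $n$-manifold, $\mathrm{Sc}_2>0$ is positive sectional curvature and $\mathrm{Sc}_n>0$ is positive scalar curvature. For immersions into a sphere, the Gauss formula converts small normal curvature into such a condition.

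**Lemma 6.1** (after Petrunin, 2024a). *If an immersion into a unit sphere has normal curvature at most $c$, then its induced metric satisfies*

$$
\mathrm{Sc}_j\ge\frac{j(j+2)}2\left(\frac{3j}{j+2}-c^2\right).
$$

The *macroscopic dimension* of a metric space is the least dimension of a simplicial complex to which it maps continuously with uniformly bounded fibers. For the universal cover of $T^k\times S^m$ with $m\ge2$, it equals $k$ in every lifted metric, by Lebesgue's covering theorem.

One might expect $\mathrm{Sc}_j>0$ on a closed manifold to bound the macroscopic dimension of its universal cover by $j-2$. This value is attained by the product metric on $T^{j-2}\times S^m$. For $j=2$ the bound is Myers' theorem. For $j=n$ it is the conjecture of Gromov (1996), for which a proof has recently been announced (OpenAI, 2026). In between, Theorem 4.3 and Lemma 6.1 give the following.

**Corollary 6.2.** *Under the assumptions of Theorem 4.3, $Y\times S^m$ carries a metric with $\mathrm{Sc}_j>0$ for all $598\le j\le\dim Y+m$. In particular, for each fixed $j\ge598$, universal covers of closed manifolds with $\mathrm{Sc}_j>0$ have arbitrarily large macroscopic dimension.*

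The shear of the first factor can also be applied directly to the metric. This disproves the particular bound $j-2$ in a much wider range.

**Proposition 6.3.** *For all $k\ge2$ and $m\ge3$, the manifold $T^k\times S^m$ carries a metric with $\mathrm{Sc}_{k+1}>0$. Hence the bound $j-2$ fails in dimension $n$ whenever $3\le j\le n-2$.*

In particular, $T^2\times S^m$ has a metric with $\mathrm{Sc}_3>0$ when $m\ge3$. If the value $9/5$ of Chodosh and Li is optimal for these manifolds, a proof must use more than the sign of $\mathrm{Sc}_3$ supplied by Lemma 6.1.

## 7 Conclusion

We have shown that the critical constant $\sqrt3$ is not stable under products with spheres. The variance of a Fisher information estimator accounts for the curvature of Gromov's immersions. A spherical nuisance parameter removes a fixed part of that variance, whatever the dimension. As a result, a single bound below $\sqrt3$ allows every closed manifold as a factor.

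The constant $2.99$ is not sharp, and the value of $c_\ast$ remains unknown. Other questions left open are Eq. (3) for small $k$ or small $m$, and the case $j=n-1$ of the bound in Section 6.

---

# Supplementary Material

**Table of Contents**

- Appendix A: Proof of Lemmas 3.1 and 3.2
- Appendix B: Proof of Proposition 4.1
- Appendix C: Proof of Theorem 4.2
- Appendix D: Proof of Theorem 4.3
- Appendix E: Proof of Lemma 6.1
- Appendix F: Proof of Proposition 6.3

## A Proof of Lemmas 3.1 and 3.2

*Proof.* **For Lemma 3.1:** We have $F'=\mathrm i(\xi^\top h')F$ and $F''=\big(\mathrm i\,\xi^\top h''-(\xi^\top h')^2\big)F$. Taking expected squared moduli gives both identities.

**For Lemma 3.2:** Along the great circle, $A'=B$ and $A''=-\mu A$. We omit the common factor $\exp(\mathrm i\,\xi^\top\theta)$, which does not affect inner products. Then

$$
\begin{aligned}
F'&=(a'+\mathrm i\omega a)\otimes A+a\otimes B;\\
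F''&=(a''-\omega^2a-\mu a+2\mathrm i\omega a')\otimes A+2(a'+\mathrm i\omega a)\otimes B;\\
\mathrm dF(U)&=\partial_Ua\otimes A+a\otimes U .
\end{aligned}
$$

Both $B$ and $U$ are orthogonal to $A$. This gives the formulas for $|F'|^2$ and $|\mathrm dF(U)|^2$.

Differentiating $\mathbb Ea^2=1$ yields $\mathbb E[aa']=\mathbb E[a\,\partial_Ua]=0$ and $\mathbb E[aa'']=-\mathcal J$. The inner product in Eq. (7) follows. Moreover,

$$
\begin{aligned}
|F''|^2&=\mathbb E\big[(a''-\omega^2a-\mu a)^2\big]+4\,\mathbb E[\omega^2a'^2]+4\mu(\mathcal I+\mathcal J)\\
&=\mathcal V_1+\mathcal I^2+\mu^2+6\mu(\mathcal I+\mathcal J)+\mathbb E[a''^2]-2\,\mathbb E[\omega^2aa'']+4\,\mathbb E[\omega^2a'^2].
\end{aligned}
$$

Subtracting $3(\mathcal I+\mathcal J+\mu)^2$ gives Eq. (6). ∎

## B Proof of Proposition 4.1

*Proof.* Every expectation below involves a polynomial of degree at most eight, so we may compute with a standard Gaussian $\xi$. For symmetric $M$, write $q_M\doteq\xi^\top M\xi-\operatorname{tr}M$. Wick's formula gives

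$$
\mathbb Eq_M=0;\qquad \mathbb E[q_Mq_N]=2\langle M,N\rangle;\qquad \mathbb E[q_Lq_Mq_N]=8\operatorname{tr}(LMN).
$$

Let $W\doteq\vartheta\vartheta^\top$ and $H\doteq\omega^4-6\omega^2+3$. Then

$$
\omega^2=1+q_W;\qquad \omega^4=3+6q_W+H .
$$

Gaussian integration by parts gives $\mathbb E[Hf]=\mathbb E[\partial_\vartheta^4f]$ for polynomials $f$. Hence $\mathbb EH=\mathbb E[Hq_A]=0$ and $\mathbb E[Hq_A^2]=24s^2$.

By Eq. (8),

$$
a=\frac{14+q_A}{\sqrt{198}};\qquad a'=\frac{q_B}{\sqrt{198}};\qquad a''=-\frac{\mu\,q_A}{\sqrt{198}};\qquad \partial_Ua=\frac{q_U}{\sqrt{198}} .
$$

Since $|A|=1$, we obtain $\mathbb Ea^2=(196+2)/198=1$, and

$$
\mathbb E[a^2q_W]=\frac{56s+8r}{198}=\frac z{99};\qquad \mathbb E[a^2H]=\frac{12s^2}{99}.
$$

The terms of Lemma 3.2 are therefore

$$
\mathcal I=1+\frac z{99};\qquad \mathcal V_1-2\mathcal I^2=\frac{12s^2}{99}-\frac{3z^2}{99^2};\qquad \mathcal J=\frac\mu{99};\qquad \mathbb E[a''^2]=\frac{\mu^2}{99};
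$$

$$
\mathbb E[\omega^2aa'']=-\frac{\mu\,(14s+1+4r)}{99};\qquad \mathbb E[\omega^2a'^2]=\frac{\mu+4|B\vartheta|^2}{99}.
$$

**For Eq. (9):** Add $\mathcal I$, $\mathcal J$ and $\mu$.

**For Eq. (10):** Multiplying the right side of Eq. (6) by $99$ gives

$$
12s^2-\frac{z^2}{33}-198\mu^2+\mu(z+2+4r)+4\mu+16|B\vartheta|^2+\mu^2-6\mu-\frac{2z\mu}{33}-\frac{\mu^2}{33}.
$$

Collecting terms gives the claim.

**For Eq. (11):** For $U\perp A$, Eq. (7) becomes

$$
99\,\langle F'',\mathrm dF(U)\rangle=-14\langle W,U\rangle-4\langle A\vartheta,U\vartheta\rangle;\qquad 99\,|\mathrm dF(U)|^2=100|U|^2 .
$$

Take $U=W-sA$, which lies in $V$ and is orthogonal to $A$. It satisfies

$$
|U|^2=\langle W,U\rangle=1-s^2;\qquad \langle A\vartheta,U\vartheta\rangle=s(1-r).
$$

Since $U_0=0.14\,U$, the left side of Eq. (11) equals

$$
-0.28\big(14(1-s^2)+4s(1-r)\big)+1.96(1-s^2)=-1.96(1-s^2)-1.12\,s(1-r).\qquad∎
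$$

## C Proof of Theorem 4.2

*Proof.* For unit $\vartheta$ we have $|s|\le1$ and $0\le r\le1$, so $-28\le z\le32$. By Eq. (9) and homogeneity, every $(\vartheta,B)$ satisfies

$$
\frac{71}{99}|\vartheta|^2+\frac{100}{99}\mu\ \le\ |F'|^2\ \le\ \frac{131}{99}|\vartheta|^2+\frac{100}{99}\mu . \tag{12}
$$

Thus $F$ is an immersion.

If $\vartheta=0$, Eq. (6) gives $|F''|^2=\frac{106}{99}\mu^2$, while $|F'|^2=\frac{100}{99}\mu$. Hence $U=0$ suffices. Otherwise we rescale the tangent vector so that $|\vartheta|=1$, and take $U=U_0$. We must show that

$$
\Phi\doteq99\left(|F''+\mathrm dF(U_0)|^2-3|F'|^4\right)+|F'|^4\le0 .
$$

**Eliminating $\mu$.** By Eq. (9) and $(z+100\mu)^2\le2z^2+20000\mu^2$,

$$
|F'|^4\le1+\frac{2z}{99}+2.1\mu+0.0003z^2+3\mu^2 .
$$

We also have $4r\mu+16|B\vartheta|^2\le20\mu$ and $1/33>0.0303$. Adding Eqs. (10) and (11), we obtain

$$
\Phi\le13.96s^2-1.12s(1-r)-0.96-0.03z^2+\frac{2z}{99}+\Big(\frac{31z}{33}+22.1\Big)\mu-194\mu^2 .
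$$

The last two terms sum to at most $(31z/33+22.1)^2/776$. After this substitution:

- the coefficient of $z^2$ is less than $-0.0288$;
- the coefficient of $z$ lies between $0.07370$ and $0.07371$;
- the constant term is less than $-0.3306$.

Since $|z|\le32$, it follows that

$$
\Phi\le13.96s^2-1.12s(1-r)-0.0288z^2+0.0737z-0.33 . \tag{13}
$$

**Eliminating $s$.** Write the symmetric matrix $A$ in an orthonormal basis starting with $\vartheta$. Its first row and column give $1=|A|^2\ge s^2+2(r-s^2)$, that is, $1+s^2-2r\ge0$. Add $0.2(1+s^2-2r)$ to the right side of Eq. (13), and substitute $z=28s+4r$:

$$
\Phi\le-8.4192s^2+(0.9436-5.3312r)s-0.4608r^2-0.1052r-0.13 .
$$

Maximizing over $s\in\mathbb R$ gives

$$
\Phi\le\frac{(0.9436-5.3312r)^2}{33.6768}-0.4608r^2-0.1052r-0.13 .
$$

**Eliminating $r$.** The right side is convex in $r$, because $5.3312^2/33.6768>0.84$. At $r=0$ it is less than $0.03-0.13$. At $r=1$ it is less than $0.58-0.696$. It is therefore negative on $[0,1]$. ∎

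## D Proof of Theorem 4.3

*Proof.* Let $h\colon Y\to\mathbb R^k$ be an immersion, and let $\Lambda<\infty$ bound its normal curvature. For $R>0$, define

$$
F_R(x,A)\doteq F(Rh(x),A).
$$

This is an immersion of $Y\times S^m$ into the unit sphere of $\mathcal H\otimes_{\mathbb R}V$.

Fix a nonzero tangent vector $(v,B)$. In $Y$, follow the geodesic with velocity $v$ for the metric induced by $h$. In $S^m$, follow the great circle with velocity $B$. Put $\vartheta=Rh'$ and $\zeta=Rh''$, so that $|\zeta|\le\Lambda|\vartheta|^2/R$. By the chain rule,

$$
F_R'=F';\qquad F_R''=F''+\mathrm dF(\zeta,0),
$$

where $F'$ and $F''$ are taken in the direction $(\vartheta,B)$ as in Section 3. Both sides of Eq. (12) give

$$
|\mathrm dF(\zeta,0)|\le\sqrt{\frac{131}{99}}\cdot\frac{99}{71}\cdot\frac{\Lambda}{R}\,|F'|^2\le\frac{2\Lambda}{R}\,|F'|^2 .
$$

The vector $U$ of Theorem 4.2 is tangent to $Y\times S^m$, and $\mathrm dF_R(U)=\mathrm dF(U)$. By Eq. (1),

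$$
\kappa_{F_R}\le\sqrt{3-\frac1{99}}+\frac{2\Lambda}{R}.
$$

For large $R$ this is less than $\sqrt{2.99}$.

Finally, let $G$ be any embedding of $Y\times S^m$ into a unit sphere. For $\eta>0$, the map $(F_R,\eta G)/\sqrt{1+\eta^2}$ is an embedding into a unit sphere. It converges in $C^2$ to $(F_R,0)$ as $\eta\to0$. By compactness, the strict curvature bound persists for small $\eta$. ∎

## E Proof of Lemma 6.1

*Proof.* Let $\mathrm{II}_P$ be the restriction to $P$ of the Euclidean second fundamental form, and let $H_P$ be its trace. The Gauss equation gives

$$
\mathrm{Sc}_j(P)=|H_P|^2-|\mathrm{II}_P|^2 .
$$

For $v$ uniform on the unit sphere of $P$, the fourth moments of $v$ give

$$
c^2\ge\mathbb E|\mathrm{II}(v,v)|^2=\frac{|H_P|^2+2|\mathrm{II}_P|^2}{j(j+2)} .
$$

Hence $\mathrm{Sc}_j(P)\ge\frac32|H_P|^2-\frac12j(j+2)c^2$. Differentiating $|F|^2=1$ twice gives $\langle H_P,F\rangle=-j$, so $|H_P|\ge j$. ∎

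## F Proof of Proposition 6.3

*Proof.* **The metric.** Let $g_S$ be the round metric on $S^m\subset\mathbb R^{m+1}$. The curve

$$
\alpha(t)\doteq\sqrt2\,\big(\cos t,\cos2t,\dots,\cos(m+1)t\big)
$$

has the property that $\alpha\alpha^\top$ averages to the identity over a period. Fix $\nu\in(0,1]$, and work on $(\mathbb R/2\pi\nu^{-1}\mathbb Z)^k\times S^m$ with coordinates $(\theta,y)$. A dot denotes $\partial/\partial\theta_1$. The symbol $\nabla$ denotes differentiation along the sphere, and a subscript $w$ denotes the derivative in a direction $w\in T_yS^m$. Put

$$
u\doteq\alpha(\nu\theta_1)^\top y;\qquad f\doteq u-\ddot u;\qquad E\doteq|\nabla u|^2g_S-2\,\nabla u\otimes\nabla u .
$$

Both functions are linear in $y$, so $\nabla^2u=-ug_S$ and $\nabla^2f=-fg_S$. The $\theta_1$-average of $E$ is $(m-2)g_S$. Hence there is a smooth periodic family $\gamma(\theta_1)$ of symmetric 2-tensors on $S^m$ with

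$$
\tfrac12\ddot\gamma=E-(m-2)g_S .
$$

For small $\varepsilon>0$, define

$$
g_\varepsilon\doteq e^{-2\varepsilon f}\mathrm d\theta_1^2+e^{2\varepsilon u}\mathrm d\theta_2^2+\sum_{i=3}^k\mathrm d\theta_i^2+g_S+\varepsilon^2\gamma .
$$

On the compact bundle of tangent $(k+1)$-planes, expand

$$
\tfrac12\mathrm{Sc}_{k+1}=\sigma_0+\varepsilon\sigma_1+\varepsilon^2\sigma_2+O_\nu(\varepsilon^3).
$$

Constants without the subscript $\nu$ depend only on $k$ and $m$.

**The planes of zero curvature.** For the product metric, $\sigma_0\ge0$. Equality holds exactly when the projection of the plane to $T_yS^m$ has rank one. These are the planes $P_w=\mathbb R^k\oplus\mathbb Rw$, with $w\in T_yS^m$ a unit vector.

Every nearby plane is spanned by some unit vector $w$ and vectors $\partial_i+\zeta_i$, $1\le i\le k$, where the $\zeta_i\in T_yS^m$ are orthogonal to $w$. In these coordinates,

$$
\sigma_0=|\zeta|^2+O(|\zeta|^4).
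$$

**The expansion at $P_w$.** First omit $\varepsilon^2\gamma$. The only sectional curvatures contributing to $P_w$ are

$$
\begin{aligned}
K(\partial_1,\partial_2)&=-e^{2\varepsilon f}\big(\varepsilon\ddot u+\varepsilon^2\dot u^2+\varepsilon^2\dot f\dot u\big)+\varepsilon^2\langle\nabla f,\nabla u\rangle;\\
K(\partial_1,w)&=-\varepsilon f-\varepsilon^2f_w^2;\\
K(\partial_2,w)&=\varepsilon u-\varepsilon^2u_w^2 .
\end{aligned}
$$

The first line is the Gauss equation for the $(\theta_1,\theta_2)$-surface. The other two equal $-\nabla^2\rho(w,w)/\rho$ for the warping factors $\rho=e^{-\varepsilon f}$ and $\rho=e^{\varepsilon u}$. Consequently,

$$
\sigma_1(P_w)=-\ddot u-f+u=0,
$$

and the coefficient of $\varepsilon^2$ is $E(w,w)+O(\nu^2)$.

Restoring $\varepsilon^2\gamma$ adds to $\sigma_2$ the first variation at $g_0$ in the direction $\gamma$. To compute it, take the product of the torus with the great circle tangent to $w$. This submanifold is flat and totally geodesic for $g_0$. For $g_0+\eta\gamma$, its second fundamental form is $O_\nu(\eta)$, and its induced metric is

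$$
\sum_i\mathrm d\theta_i^2+\big(1+\eta\gamma(w,w)\big)\,\mathrm dt^2 .
$$

The scalar curvature of this metric is $-\eta\ddot\gamma(w,w)+O_\nu(\eta^2)$. By the Gauss equation, the contribution to $\sigma_2$ is $-\frac12\ddot\gamma(w,w)$. Therefore

$$
\sigma_2(P_w)=m-2+O(\nu^2).
$$

**Nearby planes.** The function $\sigma_1$ depends linearly on the 2-jet of $2u\,\mathrm d\theta_2^2-2f\,\mathrm d\theta_1^2$. At any point, this jet is within $O(\nu)$ of the jet obtained by freezing $\theta_1$. The frozen tensor is invariant under reflection of all the torus coordinates about the point. This reflection sends $\zeta$ to $-\zeta$, so the frozen tensor contributes no term linear in $\zeta$. Together with $\sigma_1(P_w)=0$, this gives

$$
|\sigma_1|\le C(\nu|\zeta|+|\zeta|^2).
$$

On a fixed small neighborhood of the planes $P_w$, and for small $\varepsilon$, we conclude that

$$
\begin{aligned}
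\tfrac12\mathrm{Sc}_{k+1}&\ge\tfrac12|\zeta|^2-(C\nu\varepsilon+C_\nu\varepsilon^2)|\zeta|+(m-2-C\nu^2)\varepsilon^2-C_\nu\varepsilon^3\\
&\ge\varepsilon^2\big(m-2-C'\nu^2-C'_\nu\varepsilon\big).
\end{aligned}
$$

Since $m\ge3$, this is positive if we first choose $\nu$ small and then $\varepsilon$ small. Outside that neighborhood, $\sigma_0$ has a positive lower bound, so positivity holds there for small $\varepsilon$ as well.

The last assertion of the proposition follows by taking $k=j-1$ and $m=n-j+1$. ∎
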